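\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Least Favourable Volatility and Minimax Hedging]{Least Favourable Volatility and Exact Minimax Hedging of Nonnegative Monotone Targets under a Constant Market Price of Risk}
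\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimax mean-variance hedging problem of Lazrieva and Toronjadze is solved exactly, for every constant relative size $\rho<1$ of the volatility misspecification, in the following case. Prices are driven by a Wiener process, the market price of risk is a nonzero constant, and the claim net of the initial capital is a nonnegative nondecreasing function of the terminal value of the growth optimal portfolio. As in their formulation, the strategy is fixed before the volatility is chosen. The problem reduces to quadratic hedging with a penalty on the final height of the gains above their running minimum. A least favourable volatility exists on an enlarged space: on each excursion above this minimum it takes one of two extreme values, selected by a biased coin. For a constant claim the minimax risk and strategy are expressed through the solution of one scalar fixed point equation.
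\end{abstract}

\maketitle

\section{Introduction, Motivation and Results}

In mean-variance hedging (F\"ollmer and Sondermann \cite{FS}, Duffie and Richardson \cite{DR}) an agent with capital $x$ approximates a square-integrable claim $H$ in $L^2$ by the terminal wealth of a self-financing strategy. A constant $H$ gives the dynamic Markowitz problem (Zhou and Li \cite{ZL}). The solution depends on the volatility, which is known only approximately.

Lazrieva and Toronjadze \cite{LT} (LT hereafter), following Toronjadze \cite{T}, keep the claim and the market price of risk $k$ fixed and let the volatility vary around a nominal process $\sigma^0$. We consider their model in the form
\begin{equation}\label{model}
\begin{gathered}
dX^\sigma_t=\operatorname{diag}(X^\sigma_t)\,dR^\sigma_t,\qquad dR^\sigma_t=\sigma_t\,dM^0_t,\qquad M^0_t=w_t+kt,\\
\sigma\in A_\rho:=\{\sigma^0(I+\rho h):\ h\in\cH\},\qquad 0<\rho<1,
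\end{gathered}
\end{equation}
where $w$ is a $d$-dimensional Wiener process and $\cH$ is the class of predictable matrix processes of operator norm at most one. For $d=1$ and constant $\sigma^0$ this is the volatility band of LT. Their problem (3.24) is to
\begin{equation}\label{minimax}
\text{minimize}\quad \sup_{\sigma\in A_\rho}\cJ(\sigma,\theta),\qquad
\cJ(\sigma,\theta):=E\Big(H-x-\int_0^T\theta_t'\,dR_t^\sigma\Big)^2,
\end{equation}
over square-integrable predictable processes $\theta$. The same process $\theta$ has to serve for all $\sigma$. We denote the value of this problem by $V$.

LT solve \eqref{minimax} for one asset with $k=0$, where the nominal hedge is minimax. For $k\ne0$ they state that the solution is not known to them. They pass to a first order approximation, which is again solved by the nominal hedge.

In robust statistics an exact minimax procedure usually comes with a least favourable distribution (Huber \cite{Hu}). We therefore ask: \emph{what is the least favourable volatility in \eqref{minimax}, and which feature of a strategy does it exploit?}

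The closest earlier answer concerns one period. Tevzadze and Uzunashvili \cite{TU} randomize the coefficients and obtain two-point laws; the bias of the coin used below already appears in their Example 3. Tevzadze, Toronjadze and Uzunashvili \cite{TTU} use instantaneous randomization and a Bellman--Isaacs equation in robust utility maximization. Biagini, Mancin and Meyer-Brandis \cite{BMM} study robust quadratic hedging when prices are martingales under every prior. Ismail and Pham \cite{IP} solve a robust Markowitz problem in which the drift, rather than $k$, is known; there a constant covariance matrix is least favourable. Bartl, Neufeld and Park \cite{BNP} treat open-loop problems of the type \eqref{minimax} in great generality, to first order in the size of the neighbourhood. To our knowledge \eqref{minimax} has not been solved in continuous time for constant $k\neq0$, even when $H$ is constant.

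The answer involves the \emph{drawup} of a gains process $g=\int\eta'dM^0$, that is,
$$
U_t=g_t-\min_{s\le t}g_s .
$$
Let $k\ne0$ be constant and let $S_t=\exp(k'w_t+|k|^2t/2)$ be the growth optimal portfolio. Assume that $H-x$ is a nonnegative nondecreasing function of $S_T$. We prove (Theorem \ref{main}) that for every $\rho\in(0,1)$
\begin{equation}\label{intro1}
V=\min_\eta\Big\{E(H-x-g_T)^2+\frac{\rho^2}{1-\rho^2}\,EU_T^2\Big\},
\end{equation}
and that the minimizer $\eta^*$ gives the unique minimax strategy through the relation $\eta^*=(1-\rho^2)(\sigma^0)'\theta^*$. For $k=0$ It\^o's formula gives $EU_T^2=Eg_T^2$, which is why the drawup does not show in the case solved by LT.

Under the same assumptions a least favourable volatility is obtained as follows (Theorem \ref{saddle}). On each excursion of the optimal gains above their running minimum, independently, take $\sigma=(1+\rho)\sigma^0$ with probability $(1-\rho)/2$ and $\sigma=(1-\rho)\sigma^0$ otherwise.

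Section 2 is devoted to these two theorems. Subsection 2.1 fixes the assumptions. In subsection 2.2 random signs give the lower bound in \eqref{intro1}, for every claim. Attaching biased signs to excursions is the classical construction of skew Brownian motion; for reflected semimartingales see Prokaj \cite{P} and Ichiba and Karatzas \cite{IK}. In subsection 2.3 we bound $V$ from above by means of weights which dominate the second moment of the gains. This is an analogue of the semidefinite relaxations of robust optimization (see Ben-Tal, El Ghaoui and Nemirovski \cite{BEN}), which in general leave a gap. The main work, done in subsections 2.4 and 2.5, is to show that here there is none. It rests on a monotone backward recursion and on monotone likelihood ratios (see Karlin \cite{K}). The theorems are deduced in subsection 2.6.

In Section 3 we take $H$ constant. Then $V=(H-x)^2v(T)$, where $v$ is the unique continuous positive solution of
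\begin{equation}\label{fp}
v(t)=1-(1-\rho^2)\,E\Big(1-\min_{s\le t}\frac{v(s)}{S_s}\Big)^2,\qquad t\ge0 .
\end{equation}
The minimax strategy is found in three steps (Theorem \ref{mark}):

1) solve \eqref{fp} by iteration, starting from $v\equiv1$;

2) compute the delta hedge of a knock-out put whose barrier is $v(T-t)$;

3) rescale this hedge whenever the gains reach a new minimum.

\noindent
As $T\to\infty$, $v(T)$ tends to $\rho^2$, while the worst-case risk of the nominal hedge is asymptotically at least three times the minimax risk, however small $\rho$ is (Proposition \ref{long}).

The assumption on the claim covers Markowitz targets and benchmarks that stay above the initial capital. In the Black--Scholes model with $k>0$ and $x=0$ it covers the nominal stock price and calls and digital calls on it. It does not cover a call hedged from its premium; for such claims we prove only the lower bound. We do not treat random $k$, nonconstant $\rho$, or the entrywise neighbourhoods used by LT when $d\ge2$.

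The facts of stochastic calculus used without reference can be found in Revuz and Yor \cite{RY} and in Jacod and Shiryaev \cite{JS}.

\section{Least Favourable Volatility and Minimax Hedging}

\subsection{The market model. The drawup functional}
Let $(\Omega,\cF,F=(\cF_t)_{0\le t\le T},P)$, $T<\infty$, satisfy the usual conditions, with $\cF_0$ trivial and $\cF_T=\cF$. Let $w$ be a $d$-dimensional $F$-Wiener process. The filtration $F$ may be larger than the augmented filtration $F^w$ of $w$. Throughout we assume that in \eqref{model}

\smallskip
(c.1) $k\in R^d\setminus\{0\}$ and $\rho\in(0,1)$ are constant, and $\sigma^0$ is a bounded predictable matrix process with bounded inverse.
\smallskip

Denote by $\Theta$ the Hilbert space of predictable $R^d$-valued processes with $\|\eta\|^2:=E\int_0^T|\eta_t|^2dt<\infty$, and put $G_t(\eta)=\int_0^t\eta_s'dM_s^0$. Let
$$
S_t=\exp\big(k'w_t+\tfrac12|k|^2t\big),\qquad dQ=S_T^{-1}dP .
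$$
Under $Q$ the process $M^0$ is a Wiener process, and $dS_t=S_tk'dM^0_t$. There are constants $0<c<C$ such that
\begin{equation}\label{norm}
c\|\eta\|^2\le EG_T^2(\eta)\le E\sup_tG_t^2(\eta)\le C\|\eta\|^2,\qquad\eta\in\Theta .
\end{equation}
The first inequality follows from It\^o's formula for $e^{2|k|^2t}G_t^2$, and the last from Doob's inequality. In particular $G(\eta)$ is a $Q$-martingale. The existence theorem and the a priori estimate for backward equations with Lipschitz generator (Pardoux and Peng \cite{PP}) show that for each $Y\in L^2(\cF^w_T,P)$ there is $\eta\in\Theta$ with
\begin{equation}\label{repr}
E^Q(Y|\cF_t)=E^QY+G_t(\eta),\qquad E\sup_t|E^Q(Y|\cF_t)|^2\le C\,EY^2 .
\end{equation}

We write
$$
\xi=H-x,\qquad a=1-\rho^2,\qquad \kappa=\rho^2/a,
$$
and describe a strategy $\theta\in\Theta$ by $\eta=a(\sigma^0)'\theta$. This is an isomorphism of $\Theta$. Since $a^{-1}(I+\rho h')=I+\rho a^{-1}(h'+\rho I)$, for $\sigma=\sigma^0(I+\rho h)$ we have
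\begin{equation}\label{risk}
\cJ(\sigma,\theta)=E\Big(\xi-G_T(\eta)-\frac\rho a\,G_T\big((h'+\rho I)\eta\big)\Big)^2 .
\end{equation}

\begin{definition}
For $\eta\in\Theta$ put $L_t(\eta)=-\min_{s\le t}G_s(\eta)$ and $U(\eta)=G(\eta)+L(\eta)$. The \emph{drawup functional} is
$$
\cD(\eta)=E(\xi-G_T(\eta))^2+\kappa\,EU_T^2(\eta).
$$
\end{definition}

The variable $U_T(\eta)=\max_s(G_T(\eta)-G_s(\eta))$ is nonnegative and convex in $\eta$. By \eqref{norm}, $\cD$ is continuous and strongly convex on $\Theta$, so it has a unique minimizer $\eta^*$. Our condition on the claim is

\smallskip
(c.2) $\xi=\vf(S_T)\in L^2(P)$, where $\vf$ is nonnegative and nondecreasing.

\subsection{Lower bound. Random signs on excursions}
Let $\ve_1,\ve_2,\dots$ be independent signs, defined on an auxiliary space, with
\begin{equation}\label{coin}
\operatorname{Prob}(\ve_j=1)=\frac{1-\rho}2,\qquad \operatorname{Prob}(\ve_j=-1)=\frac{1+\rho}2 .
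\end{equation}
Their mean is $-\rho$ and their variance is $a$. Given a drawup process $U$ and $\delta>0$, put $\tau_0=0$ and
$$
\alpha_j=\inf\{t\ge\tau_{j-1}:U_t=\delta\}\wedge T,\qquad
\tau_j=\inf\{t\ge\alpha_j:U_t=0\}\wedge T .
$$
By continuity only finitely many intervals $(\alpha_j,\tau_j]$ are nonempty. Let $h=\ve_jI$ on $(\alpha_j,\tau_j]$ and $h=-\rho I$ elsewhere. For each fixed sequence of signs $h\in\cH$. By \eqref{risk}, for any strategy $\theta$, with $g=G(\eta)$, the average of $\cJ(\sigma,\theta)$ over the signs equals
\begin{equation}\label{aver}
E(\xi-g_T)^2+\kappa\,E\sum_j(g_{\tau_j}-g_{\alpha_j})^2 .
\end{equation}

\begin{proposition}\label{lower}
For every $\xi\in L^2(P)$ and $\theta\in\Theta$,
$\ \sup_{\sigma\in A_\rho}\cJ(\sigma,\theta)\ge\cD(\eta)$.
\end{proposition}

\begin{proof}
Take $U=U(\eta)$. On $\{U_T>\delta\}$ the last nonempty interval is $(\alpha_j,T]$. The process $L(\eta)$ is constant on it, so $g_T-g_{\alpha_j}=U_T-\delta$. Hence the sum in \eqref{aver} is at least $((U_T-\delta)^+)^2$. A supremum is not less than an average, and it remains to let $\delta\downarrow0$.
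\end{proof}

\subsection{Upper bound. Dominating weights}
For a nonnegative predictable process $\lambda$ write $\langle\eta,f\rangle_\lambda=E^Q\int_0^T\lambda_t\eta_t'f_t\,dt$ and $\|f\|_\lambda^2=\langle f,f\rangle_\lambda$.

\begin{definition}
The process $\lambda$ is a \emph{dominating weight} if $EG_T^2(f)\le\|f\|^2_\lambda$ for all $f\in\Theta$.
\end{definition}

\begin{proposition}\label{upper}
For every $\xi\in L^2(P)$, every dominating weight $\lambda$ and every $\eta\in\Theta$,
$$
V\le E(\xi-G_T(\eta))^2+\kappa\|\eta\|_\lambda^2 .
$$
\end{proposition}

\begin{proof}
The right-hand side attains its minimum on the Hilbert space of processes with $\|\eta\|^2+\|\eta\|^2_\lambda<\infty$. We may assume that $\eta$ is the minimizer. Then
$$
E\big[(\xi-G_T(\eta))G_T(f)\big]=\kappa\langle\eta,f\rangle_\lambda
$$
for all $f$ in this space. Take $f=(h'+\rho I)\eta$ with $h\in\cH$, and expand the square in \eqref{risk}:
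\begin{align*}
\cJ(\sigma,\theta)-E(\xi-G_T(\eta))^2
&\le\frac\kappa a\big(\|f\|_\lambda^2-2\rho\langle\eta,f\rangle_\lambda\big)\\
&=\frac\kappa a\big(\|h'\eta\|_\lambda^2-\rho^2\|\eta\|_\lambda^2\big)\le\kappa\|\eta\|_\lambda^2 .\qedhere
\end{align*}
\end{proof}

To close the gap between the two bounds we need a nearly optimal $\eta$ and a dominating weight for which $\|\eta\|_\lambda^2$ is nearly $EU_T^2(\eta)$. Both will come from a version of $\cD$ in which the minimum is monitored on a grid.

\subsection{Discretely monitored drawup}\label{discrete}
Let $\bT$ be either $[0,T]$ or a finite subset of it containing $0$ and $T$. Define $L^\bT$, $U^\bT$ and $\cD^\bT$ as before, with the minimum taken over $s\in\bT\cap[0,t]$. We begin with a criterion of optimality.

\begin{proposition}\label{verif}
Let $\eta\in\Theta$, $g=G(\eta)$, $L=L^\bT(\eta)$, $U=U^\bT(\eta)$, and let $N$ be the RCLL $Q$-martingale with $N_T=S_T(\xi-g_T)$. Suppose that $B$ is a nonnegative nonincreasing adapted RCLL process such that

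{\rm a)} $dB$ is carried by $\{t\in\bT:U_t=0\}$;

{\rm b)} $N_t\ge B_{t-}$ for $t\in\bT\setminus\{0\}$, with equality $dL$-almost everywhere;

{\rm c)} $N_T=B_T+\kappa S_TU_T$.

\noindent Then $\cD^\bT(\eta)=E[\xi(\xi-g_T)]$, and for all $\wt\eta\in\Theta$
\begin{equation}\label{growth}
\cD^\bT(\wt\eta)\ge\cD^\bT(\eta)+E(G_T(\wt\eta)-g_T)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\wt g,\wt L,\wt U$ correspond to $\wt\eta$, and put
$\cL(\wt\eta)=E[\kappa U_T\wt U_T-(\xi-g_T)\wt g_T]$. Since $N$ and $\wt g$ are $Q$-martingales,
$$
E^QN_T\wt L_T=E^Q\int_0^TN\,d\wt L,\qquad E^QB_T\wt g_T=E^Q\int_0^T\wt g\,dB .
$$
Here we used that $B$ is bounded and that $E^Q|N_T|\wt L_T=E|\xi-g_T|\wt L_T<\infty$. By c) and integration by parts for $B\wt L$,
$$
\cL(\wt\eta)=E^Q\big[(N_T-B_T)\wt L_T-B_T\wt g_T\big]
=E^Q\Big[\int_0^T(N-B_-)\,d\wt L-\int_0^T\wt U\,dB\Big].
$$
As $\wt U\ge0$ on $\bT$, conditions a) and b) give $\cL(\wt\eta)\ge0=\cL(\eta)$. The equality $\cL(\eta)=0$ is the first assertion. The second follows from
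$$
\cD^\bT(\wt\eta)-\cD^\bT(\eta)=E(\wt g_T-g_T)^2+\kappa E(\wt U_T-U_T)^2+2\cL(\wt\eta)-2\cL(\eta).\qedhere
$$
\end{proof}

In the rest of this subsection and in the next one we assume (c.2) with $\vf$ continuous and lying between two positive constants. Fix $n$ and let $\bT_n=\{t_0,\dots,t_n\}$, $t_i=iT/n$. We shall satisfy a)--c) on $\bT_n$ by a backward recursion. In it the variables $s,l,z$ stand for $S,L,B/S$, and the functions $p,q$ for $U,N/S$.

\begin{definition}
A pair $(p,q)$ of continuous functions of $(s,l,z)\in(0,\infty)\times[0,\infty)^2$ is \emph{regular} if

1) $p$ is nondecreasing in $s$ and $l$ and strictly decreasing in $z$, and $q$ is nondecreasing in $s$ and $z$ and strictly increasing in $l$;

2) for some constants $0<c<C$,
$$
c(1+l)-Cz\le p\le C(1+l)-cz,\qquad 0\le q\le C(1+l+z);
$$

3) $q\ge z$ wherever $p\ge0$.
\end{definition}

For a regular pair let $\zeta(s,l)$ be the unique zero of $p(s,l,\cdot)$, and put
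$$
r(s,l)=q(s,l,\zeta(s,l)),\qquad \Lambda(s,z)=\min\{l\ge0:\ r(s,l)\ge z\}.
$$
The functions $\zeta$ and $r$ are continuous and nondecreasing in both variables, and $r$ is strictly increasing in $l$. Hence $\Lambda$ is continuous, nonincreasing in $s$ and nondecreasing in $z$. By 2) and 3), for some constant $C_1$,
\begin{equation}\label{bounds}
\frac{1+l}{C_1}\le\zeta\le r\le C_1(1+l),\qquad \frac z{C_1}-1\le\Lambda\le C_1z .
\end{equation}
We call
$$
l^\circ=l\vee\Lambda(s,z),\qquad z^\circ=z\wedge\zeta(s,l^\circ)
$$
the \emph{correction} of $(l,z)$ at $s$. There are three cases.
\begin{itemize}
\item If $z\le\zeta(s,l)$, then $(l^\circ,z^\circ)=(l,z)$ and $z\le q(s,l,z)\le r(s,l)$.
\item If $\zeta(s,l)<z\le r(s,l)$, then $l^\circ=l$ and $z^\circ=\zeta(s,l)$.
\item If $z>r(s,l)$, then $l^\circ>l$, $r(s,l^\circ)=z$ and $z^\circ=\zeta(s,l^\circ)$.
\end{itemize}
In all three cases
\begin{equation}\label{corr}
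\begin{aligned}
p(s,l^\circ,z^\circ)&=p^+(s,l,z),\\
q(s,l^\circ,z^\circ)&=\ol q(s,l,z):=\big(q(s,l,z)\wedge r(s,l)\big)\vee z,
\end{aligned}
\end{equation}
and $\ol q=z$ if $l^\circ>l$. Put also
$$
\ol p(s,l,z)=p^+(s,l,z)-(l^\circ-l)=p^+(s,l,z)-(\Lambda(s,z)-l)^+ .
$$
With $\Sigma=S_{T/n}$, the recursion is
\begin{equation}\label{rec}
\begin{gathered}
p_n=a(\vf(s)+l-z),\qquad q_n=\rho^2(\vf(s)+l)+az,\\
p_{i-1}(s,l,z)=E^Q\,\ol p_i(s\Sigma,l,z/\Sigma),\qquad
q_{i-1}(s,l,z)=E\,\ol q_i(s\Sigma,l,z/\Sigma).
\end{gathered}
\end{equation}

\begin{proposition}
All the pairs $(p_i,q_i)$, $0\le i\le n$, are regular.
\end{proposition}

\begin{proof}
This is clear for $i=n$. Let $(p_i,q_i)$ be regular. By their definitions, $\ol p_i$ and $\ol q_i$ are continuous and have the monotonicity required in 1), possibly without strictness. By \eqref{bounds},
$$
c(1+l)-(C+C_1)z\le\ol p_i\le(C+1)(1+l)-z/C_1,\qquad z\le\ol q_i\le q_i+z .
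$$
Taking expectations preserves continuity, monotonicity and bounds of the form 2). Also $q_{i-1}\ge zE\Sigma^{-1}=z$, which gives 3). Finally, $(\ol p_i,\ol q_i)=(p_i,q_i)$ for $z\le1/C_1$, and for every $z$ the event $\{z/\Sigma\le1/C_1\}$ has positive probability. This restores strictness.
\end{proof}

Now we go forward. Let $L_0=0$ and $B_0=\zeta_0(1,0)$. For $i\ge1$ let $(L_i,B_i/S_{t_i})$ be the correction of $(L_{i-1},B_{i-1}/S_{t_i})$ at $S_{t_i}$ with respect to $(p_i,q_i)$. Put
$$
U_i=p_i(S_{t_i},L_i,B_i/S_{t_i}),\qquad N_i=S_{t_i}\,q_i(S_{t_i},L_i,B_i/S_{t_i}).
$$
Then $U_0=0$, $U_i\ge0$, $L_i\ge L_{i-1}$ and $0<B_i\le B_{i-1}$. By \eqref{bounds} all these variables have moments of every order under $P$ and $Q$.

For $b>0$ the function $s\mapsto p_i(s,l,b/s)$ is continuous, strictly increasing and changes sign. Denote its zero by $\beta_i(l,b)$. It is nonincreasing in $l$ and nondecreasing in $b$. By \eqref{corr},
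\begin{equation}\label{barrier}
U_i>0\iff S_{t_i}>\beta_i(L_{i-1},B_{i-1})\ \Longrightarrow\ (L_i,B_i)=(L_{i-1},B_{i-1}).
\end{equation}

\begin{proposition}\label{discopt}
There is $\eta^n\in\Theta$ such that $U_i=U^{\bT_n}_{t_i}(\eta^n)$ and $L_i=L^{\bT_n}_{t_i}(\eta^n)$ for all $i$, and \eqref{growth} holds with $\bT=\bT_n$ and $\eta=\eta^n$.
\end{proposition}

\begin{proof}
By \eqref{corr}, the variables $U_i-(L_i-L_{i-1})$ and $N_i/S_{t_i}$ are the values of $\ol p_i$ and $\ol q_i$ at $(S_{t_i},L_{i-1},B_{i-1}/S_{t_i})$. So by \eqref{rec}, $U_i-L_i$ is a $Q$-martingale and $N_i/S_{t_i}$ is a $P$-martingale. The latter means that $N_i$ is a $Q$-martingale. By \eqref{repr}, $U_i-L_i=G_{t_i}(\eta^n)$ for some $\eta^n\in\Theta$. Since $U_i\ge0$ and $L_i$ increases only when $U_i=0$, we have $L_i=-\min_{j\le i}G_{t_j}(\eta^n)$.

The identities $q_n=\vf+l-p_n=z+\kappa p_n$ give
$$
N_n=S_T(\xi-G_T(\eta^n))=B_n+\kappa S_TU_n .
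$$
Moreover $N_i\ge B_{i-1}$, with equality if $L_i>L_{i-1}$. Together with \eqref{barrier} this verifies a)--c) of Proposition \ref{verif} for the step process with values $B_i$.
\end{proof}

\subsection{Construction of a dominating weight}
For $l\ge0$ and $b>0$ introduce the knock-out payoff
$$
\Pi^{l,b}_t=p_n^+(S_T,l,b/S_T)\prod_{j:\,t_j>t}I_{\{S_{t_j}>\beta_j(l,b)\}}
$$
and the functions
$$
u(t,s;l,b)=E^Q(\Pi_t^{l,b}\mid S_t=s),\qquad
\ol u(t,s;l,b)=E^Q(S_T\Pi_t^{l,b}\mid S_t=s).
$$
On each strip $t_{i-1}\le t<t_i$ they are positive and smooth in $(t,s)$. Put $y=\ol u/u$ for $t<T$ and $y(T,s;l,b)=s$.

\begin{proposition}\label{mlr}
{\rm a)} For $t<T$ we have $u_s>0$ and $y_s\ge0$.

{\rm b)} If $\wt l\ge l$ and $0<\wt b\le b$, then $y(t,s;\wt l,\wt b)\le y(t,s;l,b)$.

{\rm c)} If $t_{i-1}\le t<t_i$, then $y(t,s;l,b)\ge E^Q\big(y(t_i,S_{t_i};l,b)\mid S_t=s\big)$.
\end{proposition}

\begin{proof}
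Mark by a tilde the objects with parameters $(\wt l,\wt b)$. We show by backward induction that $u$ and $y$ are nondecreasing in $s$, that $u/\wt u$ is nondecreasing in $s$ on $\{\wt u>0\}$, and that $\wt y\le y$. At $t=T$ only the ratio needs a comment. It equals
$$
\Big(1-\frac{\wt l-l+(b-\wt b)/s}{\vf(s)+\wt l-\wt b/s}\Big)^+,
$$
and the fraction has a nonnegative nonincreasing numerator and a positive increasing denominator.

Assume the assertions at $t_i$ and let $t_{i-1}\le t<t_i$. The function $m(\cdot)=u(t_i,\cdot)I_{(\beta_i,\infty)}$ is nondecreasing and not constant, and $u(t,s)=E^Q(m(S_{t_i})|S_t=s)$. Hence $u_s>0$.

Let $\pi_s$ be the probability measure with density $m/u(t,s)$ with respect to the $Q$-law of $S_{t_i}$ given $S_t=s$. This law is lognormal, so $d\pi_{s_2}/d\pi_{s_1}$ is an increasing function when $s_1<s_2$. By Chebyshev's association inequality, two nondecreasing functions are nonnegatively correlated under any law on the line. Consequently the $\pi_s$-integral of a nondecreasing function is nondecreasing in $s$.

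Since $\wt\beta_i\le\beta_i$, the function $m$ vanishes outside $\{\wt m>0\}$, and $m/\wt m$ is nondecreasing on this set. Therefore both
$$
y(t,s)=\int y(t_i,\cdot)\,d\pi_s\qquad\text{and}\qquad
\frac{u(t,s)}{\wt u(t,s)}=\int\frac m{\wt m}\,d\wt\pi_s
$$
are nondecreasing in $s$. Next, $d\pi_s/d\wt\pi_s$ is proportional to $m/\wt m$, so the same inequality gives
$$
y(t,s)\ge\int y(t_i,\cdot)\,d\wt\pi_s\ge\int\wt y(t_i,\cdot)\,d\wt\pi_s=\wt y(t,s).
$$
This completes the induction. Assertion c) is Chebyshev's inequality for $m$ and $y(t_i,\cdot)$ under the lognormal law.
\end{proof}

For $t_{i-1}\le t<t_i$ evaluate all functions at $(t,S_t;L_{i-1},B_{i-1})$ and set
$$
\wh U_t=u,\qquad \Psi_t=\ol u,\qquad Y_t=y,\qquad
\lambda^n_t=\frac{\ol u_s}{u_s}=y+\frac{u\,y_s}{u_s},\qquad
\wh\eta^{\,n}_t=S_tu_s\,k .
$$
Put also $\wh U_T=U_n$, $\Psi_T=S_TU_n$ and $Y_T=S_T$.

\begin{proposition}\label{weight}
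The process $\lambda^n$ is a dominating weight, $\wh\eta^{\,n}\in\Theta$, and $\|\wh\eta^{\,n}\|^2_{\lambda^n}\le EU_n^2$.
\end{proposition}

\begin{proof}
On $[t_{i-1},t_i)$ the processes $\wh U$ and $\Psi=Y\wh U$ are $Q$-martingales. Hence
$$
dY=y_sS\,k'dM^0-y_s\frac{u_s}u\,S^2|k|^2dt .
$$
Let $f\in\Theta$ with $\|f\|_{\lambda^n}<\infty$, and let $G=G(f)$. By Proposition \ref{mlr} a), the $Q$-drift of $YG^2$ satisfies
$$
y|f|^2+y_s\Big(2GS\,k'f-\frac{u_s}u\,G^2S^2|k|^2\Big)
\le\Big(y+\frac{u\,y_s}{u_s}\Big)|f|^2=\lambda^n|f|^2 .
$$
By Proposition \ref{mlr} c), Fatou's lemma and the continuity of $y(t_i,\cdot)$, and then by Proposition \ref{mlr} b),
$$
\liminf_{t\uparrow t_i}Y_t\ge y(t_i,S_{t_i};L_{i-1},B_{i-1})\ge y(t_i,S_{t_i};L_i,B_i)=Y_{t_i}.
$$
Since $YG^2\ge0$, localization and Fatou's lemma yield
$$
E^QY_{t_i}G^2_{t_i}\le E^QY_{t_{i-1}}G_{t_{i-1}}^2+E^Q\int_{t_{i-1}}^{t_i}\lambda^n|f|^2dt .
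$$
Iterating from $G_0=0$ we get $EG_T^2=E^QS_TG_T^2\le\|f\|_{\lambda^n}^2$.

By \eqref{barrier},
\begin{equation}\label{killed}
\wh U_t=E^Q\big(U_nI_{\{U_j>0\text{ for all }t_j>t\}}\mid\cF_t\big),
\end{equation}
and the same holds for $\Psi$ with $S_TU_n$ in place of $U_n$. Thus $\wh U_{t_i-}=\wh U_{t_i}I_{\{U_i>0\}}$, and likewise for $\Psi$, so both processes jump only upwards. In particular
\begin{equation}\label{hatdec}
\wh U=\wh U_0+G(\wh\eta^{\,n})+\wh L
\end{equation}
with a nondecreasing step process $\wh L$. Applying \eqref{repr} to the variables $\wh U_{t_i-}$ shows that $\wh\eta^{\,n}\in\Theta$. Between grid points $\lambda^n|\wh\eta^{\,n}|^2dt=d\langle\wh U,\Psi\rangle$. Therefore
$$
\|\wh\eta^{\,n}\|^2_{\lambda^n}=\sum_{i=1}^nE^Q\big[(\wh U\Psi)_{t_i-}-(\wh U\Psi)_{t_{i-1}}\big]
\le E^Q\wh U_T\Psi_T=EU_n^2 .\qedhere
$$
\end{proof}

\begin{proposition}\label{close}
$\|\wh\eta^{\,n}-\eta^n\|\to0$ as $n\to\infty$ along the powers of two.
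\end{proposition}

\begin{proof}
Write $g^n=G(\eta^n)$ and $d_n=\cD^{\bT_n}(\eta^n)$. The grids are nested, so $\cD^{\bT_n}\le\cD^{\bT_m}\le\cD$ for $n<m$. Hence $d_n$ is nondecreasing and $d_n\le\min\cD$. By \eqref{growth},
$$
E(g_T^m-g_T^n)^2\le\cD^{\bT_n}(\eta^m)-d_n\le d_m-d_n .
$$
By \eqref{norm}, $g^n$ converges to a continuous process $g$ in the sense that $E\sup_t|g^n_t-g_t|^2\to0$. It follows that
$$
\omega_n:=\max_i|g^n_{t_i}-g^n_{t_{i-1}}|\to0\quad\text{in }L^2(P).
$$

Let $L^n=L^{\bT_n}(\eta^n)$ and $e=\wh U-g^n-L^n$, so that $e_T=0$. Fix $t<T$ and let $\nu$ be the first index $j$ with $t_j>t$ and $U_j=0$, or $\nu=\infty$ if there is none. By \eqref{barrier}, the variable $g^n_{t_{\nu\wedge n}}+L^n_t$ equals $U_n$ on $\{\nu=\infty\}$ and $-(L_\nu-L_{\nu-1})$ on $\{\nu\le n\}$. Also $0\le L_j-L_{j-1}\le\omega_n$. Optional stopping and \eqref{killed} now give
$$
0\le e_t=E^Q\big((L_\nu-L_{\nu-1})I_{\{\nu\le n\}}\mid\cF_t\big)\le E^Q(\omega_n|\cF_t).
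$$
So $e^*:=\sup_te_t\to0$ in $L^2(P)$, by \eqref{repr}.

Put $f=\wh\eta^{\,n}-\eta^n$. By \eqref{hatdec}, $de=f'dM^0+d\wh L-dL^n$. Dropping nonnegative terms in It\^o's formula we obtain
$$
0=e_T^2\ge2\int_0^Te_-f'dM^0-2e^*L^n_T+\int_0^T|f|^2dt .
$$
The integral with respect to $w$ has mean zero, since $e^*\in L^2(P)$ and $f\in\Theta$. Using $2e|f'k|\le\frac12|f|^2+2|k|^2e^2$ we get
$$
\tfrac12\|f\|^2\le2|k|^2T\,E(e^*)^2+2E(e^*L^n_T).
$$
The right-hand side tends to zero, because $L_T^n\le\sup_t|g^n_t|$ is bounded in $L^2(P)$.
\end{proof}

\subsection{The minimax strategy and the least favourable volatility}
We can now combine the two bounds.

\begin{theorem}\label{main}
Under conditions {\rm(c.1)} and {\rm(c.2)},
$$
V=\min_{\eta\in\Theta}\cD(\eta)=\cD(\eta^*),
$$
and problem \eqref{minimax} has the unique solution
$\theta^*=(1-\rho^2)^{-1}((\sigma^0)')^{-1}\eta^*$.
\end{theorem}

\begin{proof}
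Proposition \ref{lower} gives $V\ge\min\cD$. If $\vf$ is as in subsection \ref{discrete}, then Propositions \ref{upper}, \ref{weight} and \ref{close} give
$$
V\le E(\xi-G_T(\wh\eta^{\,n}))^2+\kappa EU_n^2=d_n+o(1)\le\min\cD+o(1).
$$
Every $\xi$ satisfying (c.2) is an $L^2(P)$-limit of such claims: truncate $\vf$, smooth it and add a small constant. Both $V^{1/2}$ and $(\min\cD)^{1/2}$ are $1$-Lipschitz functions of $\xi\in L^2(P)$. Hence $V=\min\cD$ in general.

By Proposition \ref{lower}, any minimizing sequence for \eqref{minimax} gives a minimizing sequence for $\cD$, which converges to $\eta^*$ by strong convexity. By \eqref{norm}, $\sup_\sigma\cJ^{1/2}(\sigma,\theta)$ is Lipschitz in $\theta$. So $\theta^*$ is a solution, and the only one.
\end{proof}

Let $g^*=G(\eta^*)$ and $U^*=U(\eta^*)$. Enlarge the probability space by independent signs with law \eqref{coin}, independent of $\cF$ and indexed by an enumeration of the rationals. On each component of $\{t:U_t^*>0\}$ let $h^*$ be the sign of the first rational in that component. On $\{U^*=0\}$ put $h^*=-\rho$. Define
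$$
\sigma^*=(1+\rho h^*)\sigma^0 .
$$
Let $\ol F$ be the usual augmentation of the filtration generated by $F$ and the continuous process $h^*U^*$. Then $h^*$ is $\ol F$-predictable. The conditional law of $(h^*_sU^*_s)_{s\le t}$ given $\cF$ is $\cF_t$-measurable, so $w$ is an $\ol F$-Wiener process. Thus $\cJ(\sigma^*,\theta)$ is well defined for $\theta\in\Theta$. These strategies remain $F$-predictable and do not see the signs.

\begin{theorem}\label{saddle}
Under conditions {\rm(c.1)} and {\rm(c.2)} the volatility $\sigma^*$ is least favourable: for all $\sigma\in A_\rho$ and $\theta\in\Theta$,
$$
\cJ(\sigma,\theta^*)\le\cJ(\sigma^*,\theta^*)=V\le\cJ(\sigma^*,\theta).
$$
The last inequality is strict unless $\theta=\theta^*$.
\end{theorem}

\begin{proof}
Let $\gamma$ be the last zero of $U^*$. We first show that a.s.\ on $\{U_T^*>0\}$ it is the only time at which $g^*$ attains its minimum. For rational $q$ let $\tau(q)=\inf\{t\ge q:U_t^*=0\}\wedge T$. If the minimum is attained twice and $q$ lies between these times, then $g^*\ge g^*_{\tau(q)}$ on $[\tau(q),T]$. By the Dambis--Dubins--Schwarz theorem, a continuous local martingale starting at zero vanishes a.s.\ on the event that it never becomes negative. Applied under $Q$ after $\tau(q)$, this shows that $g^*$ is then constant on $[\tau(q),T]$, so $U_T^*=0$.

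Let $g=G(\eta)$, $\eta\in\Theta$. It follows that $\epsilon\mapsto U_T^2(\eta^*+\epsilon\eta)$ has a.s.\ the derivative $2U_T^*(g_T-g_\gamma)$ at zero. By dominated convergence and the minimality of $\eta^*$,
$$
E[(\xi-g_T^*)g_T]=\kappa E[U_T^*(g_T-g_\gamma)].
$$
Since $U_T^*=g_T^*-g_\gamma^*$, this says that $\eta^*$ is a critical point of the quadratic functional on the left of the next inequality. Hence
\begin{equation}\label{bayes}
E(\xi-g_T)^2+\kappa E(g_T-g_\gamma)^2\ge V+E(g_T-g_T^*)^2 .
\end{equation}

Construct the intervals $(\alpha_j,\tau_j]$ from $U^*$, and replace $h^*$ by $-\rho$ outside them. Their interiors lie in different excursions, so the risk of $\theta$ under the resulting volatility is \eqref{aver}. As $\delta\downarrow0$ it converges to $\cJ(\sigma^*,\theta)$, by \eqref{norm} in the filtration $\ol F$. On $\{U_T^*>0\}$ the last nonempty interval tends to $(\gamma,T]$, and on $\{U_T^*=0\}$ we have $\gamma=T$. By Fatou's lemma and \eqref{bayes},
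$$
\cJ(\sigma^*,\theta)\ge V+E(g_T-g_T^*)^2 .
$$
For $\theta=\theta^*$, the quantity \eqref{aver} is an average of values $\cJ(\sigma,\theta^*)$ with $\sigma\in A_\rho$. These do not exceed $V$, by Theorem \ref{main}. So $\cJ(\sigma^*,\theta^*)=V$.
\end{proof}

\begin{remark}
Unless $\xi=0$, no $\sigma\in A_\rho$ can replace $\sigma^*$. Indeed, $\min_\theta\cJ(\sigma,\theta)=\min_\eta E(\xi-G_T(\eta))^2$ for each such $\sigma$. If this were equal to $V$, then $U_T^*=0$, so $g_T^*\le0$ and hence $g^*=0$. Then $\xi$ would be orthogonal to all gains. But $S_T-1$ is a gain, and $E\xi(S_T-1)\ge E\xi\,(ES_T-1)>0$ by (c.2).
\end{remark}

\section{The Minimax Markowitz Problem}

\subsection{An equation for the minimax risk}
Equation \eqref{fp} involves only the law of $S$, and we consider it for all $t\ge0$. With $\psi(y)=2y-y^2$ it reads $v=\cT v$, where
$$
\cT v(t)=\rho^2+a\,E\psi(m_t(v)),\qquad m_t(v)=\min_{s\le t}v(s)/S_s .
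$$
Let $\cV$ be the class of functions with $v(0)=1$ and
$e^{-|k|^2s}v(t)\le v(t+s)\le v(t)$ for all $s,t\ge0$. They are positive and continuous. Put
$$
Z_t=e^{-|k|^2t}/S_t,\qquad\text{so that}\qquad dZ_t=-Z_tk'dM^0_t .
$$

\begin{proposition}\label{exist}
The iterates $\cT^n1$ decrease to a solution $v\in\cV$ of \eqref{fp}.
\end{proposition}

\begin{proof}
For $0<y\le1$ we have
\begin{equation}\label{eigen}
E\psi\Big(yZ_s\wedge\min_{r\le s}Z_r\Big)=e^{-|k|^2s}\psi(y).
\end{equation}
Indeed, by time reversal the argument of $\psi$ has the law of $Z_s(y\wedge\min_{r\le s}Z_r^{-1})$. This is the diffusion $Z$ started at $y$ and reflected downwards at $1$. Since $\psi'(1)=0$ and $\frac12y^2\psi''-y\psi'=-\psi$, It\^o's formula gives \eqref{eigen}.

Let $v\in\cV$. Then $m_{t+s}(v)\ge\wt mZ_s\wedge\min_{r\le s}Z_r$, where
$\wt m=\min_{r\le t}v(r)S_s/S_{s+r}$ is independent of $(Z_r)_{r\le s}$ and has the law of $m_t(v)$. The function $\psi$ increases on $[0,1]$, so \eqref{eigen} yields $\cT v(t+s)\ge e^{-|k|^2s}\cT v(t)$. Clearly $\cT v$ is nonincreasing and $\cT v(0)=1$. Thus $\cT$ maps $\cV$ into itself, and it preserves the pointwise order. The iterates therefore decrease to some $v\in\cV$, locally uniformly by Dini's theorem, and $v=\cT v$.
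\end{proof}

\begin{remark}
Let $Y_0>0$ be independent of $w$, with density $2(e^{-z}-e^{-2z})$. Then \eqref{fp} can be written as
$$
Y_t=Y_0-k'w_t-\tfrac12|k|^2t+\ln v(t),\qquad v(t)=1-aP\Big(\min_{s\le t}Y_s\le0\Big).
$$
This is a McKean--Vlasov equation with interaction through a hitting time, of the kind introduced for systemic risk by Nadtochiy and Shkolnikov \cite{NS}. We do not use that theory.
\end{remark}

\subsection{Construction of the minimax strategy}
Let $v$ be any continuous positive solution of \eqref{fp} on $[0,T]$. The equation at $t=0$ forces $v(0)=1$. Put
$$
J_t=\min_{s\le t}v(T-s)S_s,\qquad \mu_t=J_t/S_t,\qquad \cZ=\{t:\ \mu_t=v(T-t)\}.
$$
The closed set $\cZ$ contains $0$ and carries $dJ$, and $\mu_T\le1$. Introduce the price of a knock-out put,
$$
u(t,y)=E^Q\Big[\Big(1-\frac{yS_t}{S_T}\Big)I_{\{yS_t/S_s<v(T-s)\text{ for all }s\in[t,T]\}}\Big].
$$
In the region $\{t<T,\ 0<y<v(T-t)\}$ it solves the backward Kolmogorov equation and is smooth. Define
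$$
\chi_t=-\mu_t\,u_y(t,\mu_t)\,I_{\{t\notin\cZ\}},\qquad
K_t=\exp\Big(-a\min_{s\le t}\int_0^s\chi_r\,k'dM_r^0\Big).
$$

\begin{theorem}\label{mark}
Equation \eqref{fp} has exactly one continuous positive solution $v$. If {\rm(c.1)} holds and $H$ is constant, then
$$
V=(H-x)^2\,v(T),
$$
and the unique solution of problem \eqref{minimax} is
$$
\theta_t^*=(H-x)\,K_t\,\chi_t\,((\sigma_t^0)')^{-1}k .
$$
\end{theorem}

\begin{proof}
Problem \eqref{minimax} is homogeneous under multiplication of $\xi$ and $\theta$ by a real constant, so let $\xi=1$. Then (c.2) holds. We verify the conditions of Proposition \ref{verif} with $\bT=[0,T]$. All processes below are $F^w$-adapted, so all martingales are continuous.

1. Consider the bounded $P$-martingale $D_t=E(1-a(1-\mu_T)^2|\cF_t)$. We have
$$
\mu_T=\frac{\mu_tS_t}{S_T}\wedge\min_{t\le s\le T}\frac{v(T-s)S_s}{S_T}.
$$
Thus $D_t$ is a continuous deterministic function of $(t,\mu_t)$. If $\mu_t=v(T-t)$, the first term in the minimum is redundant. By time reversal the second term has the $P$-law of $m_{T-t}(v)$. So \eqref{fp} says that $D=\mu$ on $\cZ$.

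The process $\Xi=D/\mu-1=DS/J-1$ therefore vanishes on $\cZ$, and
\begin{equation}\label{Xi}
d\Xi=J^{-1}d(DS)-d\ln J .
\end{equation}
Here $DS$ is a $Q$-martingale. The first term is a true $Q$-martingale, because $\sup|\Xi|$ and $\sup|\ln J|$ have all moments. A direct computation gives
$$
\Xi_T=\Phi_T+\Gamma_T,\qquad \Phi_T:=a(1-\mu_T)\ge0,\qquad \Gamma_T:=\rho^2(\mu_T^{-1}-1)\ge0 .
$$

2. Let $\gamma=\max\cZ$ and
$$
\Phi_t=E^Q(\Phi_TI_{\{\gamma<t\}}|\cF_t),\qquad\Gamma_t=E^Q(\Gamma_TI_{\{\gamma<t\}}|\cF_t).
$$
This agrees with the values at $T$, which vanish if $\gamma=T$. Both processes are nonnegative $Q$-submartingales. Optional stopping in \eqref{Xi} at $\inf(\cZ\cap[t,T])\wedge T$ gives $\Xi_t=\Phi_t+\Gamma_t$. The means of $\Phi$ and $\Gamma$ are nondecreasing and have a continuous sum. So they are continuous, and we may take RCLL versions.

Let $A^\Phi$ and $A^\Gamma$ be the increasing parts in the Doob--Meyer decompositions. By uniqueness and \eqref{Xi},
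\begin{equation}\label{split}
A^\Phi+A^\Gamma=\ln(J_0/J).
\end{equation}
Hence $A^\Phi$ and $A^\Gamma$ are continuous and grow only on $\cZ$. On this set $\Phi=\Gamma=0$. Moreover $\Phi_t=a\,u(t,\mu_t)$, by the definition of $u$. Applying It\^o's formula outside $\cZ$, and the identity $\int I_{\{\Phi=0\}}d\langle\Phi\rangle=0$ on $\cZ$, we see that the martingale part of $\Phi$ is $a\int\chi\,k'dM^0$. By Skorokhod's lemma, $e^{A^\Phi}=K$.

3. Put
$$
B=v(T)e^{-A^\Gamma},\qquad U=K\Phi,\qquad g=U-(K-1),\qquad N=B(1+\Gamma).
$$
Since $\Phi\,dK=\Gamma\,dB=0$, we have
$$
dg=K\,d(\Phi-A^\Phi)=aK\chi\,k'dM^0,\qquad dN=B\,d(\Gamma-A^\Gamma).
$$
The suprema of $|g|$ and $N$ have all moments, so both processes are $Q$-martingales. By \eqref{repr}, $g=G(\eta)$ with $\eta=aK\chi k\in\Theta$. Skorokhod's lemma gives $L(\eta)=K-1$ and $U(\eta)=U$.

By \eqref{split} and $J_0=v(T)$ we have $B=KJ=K\mu S$. Therefore
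$$
\frac{N_T}{S_T}=K_T(\rho^2+a\mu_T)=1-g_T,\qquad
N_T-B_T=\rho^2S_TK_T(1-\mu_T)=\kappa S_TU_T .
$$
Also $N\ge B$ everywhere, while $N=B$ and $U=0$ on the set $\cZ$, which carries $dB$ and $dK$. So Proposition \ref{verif} applies. It shows that $\eta=\eta^*$ and
$$
\cD(\eta^*)=E(1-g_T)=E^QN_T=N_0=v(T).
$$
Theorem \ref{main} now gives the formulas for $V$ and $\theta^*$.

We have shown that, for each $T$, any continuous positive solution of \eqref{fp} equals at $T$ the minimax risk for that horizon. Hence the solution of Proposition \ref{exist} is the only one.
\end{proof}

\subsection{Long horizons. Comparison with the nominal hedge}
Let $H-x=1$. The strategy $\theta^0$ given by Theorem 3.1 of LT minimizes $\cJ(\sigma^0,\cdot)$. Its gains under $\sigma^0$ are $1-Z$, because $Z_T$ is a multiple of $1/S_T$ and so is orthogonal to all gains. Its nominal risk is $EZ_T^2=e^{-|k|^2T}$.

\begin{proposition}\label{long}
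Let {\rm(c.1)} hold and $H-x=1$, with $k$ and $\rho$ fixed. There are constants $0<c<C$ such that for $T\ge1$
$$
c\,T^{-3/2}e^{-|k|^2T/8}\le v(T)-\rho^2\le C\,T^{-3/2}e^{-|k|^2T/8}.
$$
On the other hand,
$$
\liminf_{T\to\infty}\ \sup_{\sigma\in A_\rho}\cJ(\sigma,\theta^0)\ge3\rho^2 .
$$
\end{proposition}

\begin{proof}
Since $\rho^2\le v\le1$ and $y\le\psi(y)\le2y$ on $[0,1]$,
$$
a\rho^2Em_T(1)\le v(T)-\rho^2\le2aEm_T(1).
$$
Further, $Em_T(1)=P(\tau>|k|^2T)$, where $\tau$ is the first zero of a Brownian motion with drift $-1/2$ and a standard exponential initial value. The density of $\tau$ is
$$
\frac{e^{-t/8}}{\sqrt{2\pi t^3}}\int_0^\infty ze^{-z/2-z^2/(2t)}dz\sim\frac{4e^{-t/8}}{\sqrt{2\pi t^3}},\qquad t\to\infty .
$$
This proves the first assertion.

Repeat the proof of Proposition \ref{lower} for the gains $1-Z$, with fair signs and with $h=0$ outside the intervals $(\alpha_j,\tau_j]$. We obtain
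$$
\sup_{\sigma\in A_\rho}\cJ(\sigma,\theta^0)\ge EZ_T^2+\rho^2E\Big(\max_{t\le T}Z_t-Z_T\Big)^2 .
$$
Here $\ln Z_t=-k'w_t-\frac32|k|^2t$, so $P(\sup_{t\ge0}Z_t>z)=z^{-3}$ for $z\ge1$ and $E\sup_{t\ge0}Z_t^2=3$. Since $EZ_T^2\to0$, the right-hand side tends to $3\rho^2$.
\end{proof}

\begin{remark}
Nonnegativity in (c.2) cannot simply be dropped from Theorem \ref{main}. For $\xi=-1$ the gains $Z-1$ show that $\min\cD\le(1+\kappa)e^{-|k|^2T}$, whereas $V=v(T)>\rho^2$. Replacing $\theta$ by $-\theta$ shows that for nonpositive nonincreasing $\vf$ the theorem holds with the drawdown in place of the drawup. For other claims the exact solution of \eqref{minimax} remains open.
\end{remark}

\end{document}
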